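# A Sharp Tolerance Threshold for the Convergence of Interior-Point Iterates in Nonsmooth Regularized Bound-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point method solves the barrier subproblem with parameter $\mu_k$ to a tolerance $\epsilon_k$ and starts the next subproblem from the result. We determine which tolerances make the iterates converge. For nonconvex nonsmooth semialgebraic problems with bound constraints, bounded iterates have finite length if $\sum_k\mu_k/\epsilon_k<\infty$, that is, if the subproblems are not solved too accurately. No constraint qualification, strict complementarity or second-order condition is needed. The result covers the trust-region method RIPM of Leconte and Orban and a standard primal-dual line-search method. The condition is sharp: for geometric $\mu_k$ and regularly decaying $\epsilon_k$, it is also necessary. For the customary tolerances $\epsilon_k=O(\mu_k)$, we construct a polynomial in four variables on which every gradient-related inner solver oscillates forever, even when started on a central path of nondegenerate global minimizers.

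## 1. Introduction

This paper is concerned with the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \Phi(x):=f(x)+h(x)\quad\text{subject to }x\ge0,\tag{1.1}$$
where $f$ has a locally Lipschitz gradient and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc). No convexity is assumed. Given $\{\mu_k\}\searrow0$, outer iteration $k$ of an interior-point method applies a descent method to $F_{\mu_k}$, where
$$F_\mu(x):=\Phi(x)+\mu\phi(x),\qquad \phi(x):=-\sum_{i=1}^n\log x_i,\tag{1.2}$$
until a criticality measure falls below a tolerance $\epsilon_k$.

Leconte and Orban [19] propose such a method, named RIPM, and show that its limit points are stationary. Their assumptions involve the trust-region radii and the distance from the iterates to the boundary, and they motivate the latter by tolerances of order $\mu_k^{1+\gamma}$ with $\gamma>0$. Their analysis leaves open whether the iterates converge.

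For semialgebraic data, descent methods converge when $\mu$ is fixed, and bounded central paths converge as $\mu\to0$. One might therefore expect convergence when the subproblems are solved accurately enough. We show that what is needed is a *lower* bound on the tolerances:
$$\sum_{k}\frac{\mu_k}{\epsilon_k}<\infty.\tag{1.3}$$

- Under (1.3), bounded iterates have finite length, counting all inner iterations (Theorem 4.5). Stationarity of the limit and a rate of convergence follow without the assumptions on radii and distances just mentioned (Corollary 4.6).
- If $\mu_k$ is geometric and $\epsilon_k=O(\mu_k)$, there are a polynomial problem and an open set of starting points from which every gradient-related inner solver generates bounded, divergent outer iterates (Theorem 5.3).
- If $\mu_k$ is geometric and $\epsilon_{k+1}/\epsilon_k$ has a limit, (1.3) is necessary and sufficient for all bounded runs of RIPM to converge (Corollary 5.5).

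Thus, for geometric $\mu_k$, the tolerances $\mu_k^{0.99}$ and $\mu_k|\log\mu_k|^{1.01}$ guarantee convergence, whereas $\mu_k|\log\mu_k|$, $10\mu_k$ and $\mu_k^{1.01}$ do not.

The reason is roughly as follows. Each reduction of the barrier parameter makes a new decrease of order $\mu_k$ available. Steps are taken only where the slope exceeds $\epsilon_k$, so that decrease pays for a path of length $\mu_k/\epsilon_k$. Sections 3 and 4 show that no more is available, although the barrier term has size $\mu_k|\log\mu_k|$. Section 5 shows that a fixed fraction of this length can be traveled at every outer iteration.

### Related research

Global analyses of nonconvex barrier methods describe limit points [10, 12, 19] or bound the number of iterations [4, 17]. Local analyses prove convergence near a nondegenerate solution [15]. Inner tolerances of order $\mu_k$ or smaller are common in theory and in software [15, 19, 24].

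Finite length for descent methods applied to a fixed function follows from the Łojasiewicz inequality and its extensions [1, 3, 6, 18]. We use that argument for some of the steps. It does not handle all of them, because the constants in the inequality for $F_\mu$ degenerate as $\mu\to0$. Bomze et al. [8] prove convergence results for Hessian barrier algorithms, in which the barrier defines a metric and the objective is fixed.

Graña Drummond and Peterzil [16] and Basu and Mohammad-Nezhad [5] prove that bounded definable central paths converge, the latter for nonconvex problems and with a Hölder rate. Those results concern exact paths. Gilbert, Gonzaga and Karas [14] and Bolte and Pauwels [7] construct ill-behaved central paths from convex data that are not definable. In our example the data are polynomial and the paths converge, but the algorithm keeps switching between two of them.

Lemma 3.3 is a quantitative Sard theorem in the spirit of Yomdin and Comte [25]. Bounding the length of a trajectory inside a ball is an idea of D'Acunto and Kurdyka [11]. Lemma 4.4 adapts the principle that a small model decrease reveals a nearby, nearly stationary point [13].

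### Notation

The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, and $X$, $Y$, $Z$ are the diagonal matrices formed from $x$, $y$, $z$. We set $F_\mu=+\infty$ outside the open orthant. The letter $C$ denotes a positive constant that may change from line to line and does not depend on the iteration or on $\mu$.

## 2. Background

We write $\widehat\partial$, $\partial$ and $\partial^\infty$ for the Fréchet, limiting and horizon subdifferentials [21]. If a curve $y$ and $\Phi\circ y$ are both differentiable at $t$, the subgradient inequality applied on both sides of $t$ gives
$$(\Phi\circ y)'(t)=v^Ty'(t)\qquad\text{for all }v\in\widehat\partial\Phi(y(t)).\tag{2.1}$$

The following assumption is in force throughout Sections 3 and 4.

**Problem Assumption 2.1.** $\Phi$ is definable in a polynomially bounded o-minimal structure on the real field.

Polynomial boundedness means that every definable function of one variable is $O(t^N)$ at infinity for some $N$. Semialgebraic and globally subanalytic functions qualify, and the reader may read "semialgebraic" for "definable". Sets described by first-order formulas in definable data, such as the graph of $\widehat\partial\Phi$, are definable. The logarithm, and hence $\phi$, is not. We use two standard results.

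**Proposition 2.2** ([22, Chapters 3, 6 and 7]).

1. *After removal of finitely many points, a definable function on an interval is $C^1$ and monotone on each remaining subinterval. In a definable family, the number of points removed is bounded.*
2. *A definable family of nonempty sets has a definable selection.*
3. *The members of a definable family of subsets of $\operatorname{dom}\Phi$ can be partitioned, definably in the parameter, into a bounded number of cells on which $\Phi$ is continuous. Each cell is homeomorphic to a point or an open cube by a map that is definable jointly with the parameter.*

**Proposition 2.3** ([20], [23, Section 4]). *Let $g(u,\lambda)$ be a definable real function defined for $u\in(0,1)$. There is a finite set $\mathcal E\subset\mathbb R$ such that, for each $\lambda$, either $g(\cdot,\lambda)$ vanishes near $0$, or $g(u,\lambda)\sim cu^r$ as $u\searrow0$ for some $c\ne0$ and $r\in\mathcal E$.*

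In the second case, the definable function $u\,\partial_ug/g$ has a limit, which equals $r$ by l'Hôpital's rule.

## 3. Stationarity

As in [19], $x$ is first-order stationary for (1.1) if, for some $z$,
$$0\in\nabla f(x)+\partial h(x)-z,\qquad Xz=0,\qquad x\ge0,\qquad z\ge0.\tag{3.1}$$
The constraint qualification (CQ) holds at $x$ if $z=0$ is the only $z\in\partial^\infty h(x)$ with $z\ge0$ and $Xz=0$.

We establish three properties of approximate solutions of (3.1), none of which requires the CQ. Fix a closed ball $K$ and a number $E$. A *triple* is any $(y,v,z)$ with $y\in K$, $y>0$, $v\in\widehat\partial\Phi(y)$ and $z\in\mathbb R^n$.

**Lemma 3.1.** *There are $C$ and $u_0>0$ such that, for every $\theta<1$ close enough to $1$, all triples with $|\Phi(y)-E|\le u_0$ satisfy*
$$|\Phi(y)-E|\le C\|Yz\|_\infty+\|v-z\|^{1/\theta}.$$

*Proof.* For $u,\lambda\in(0,1)$, let $g(u,\lambda)$ be the smaller of $1$ and the infimum of $\|v-z\|$ over the triples with $|\Phi(y)-E|=u$ and $\|Yz\|_\infty\le\lambda u$.

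Suppose that $g(u,\lambda)=O(u)$ as $u\searrow0$ for each $\lambda$. Wherever $g<1$, select such a triple with $\|v-z\|\le g+u$, definably in $(u,\lambda)$. By Proposition 2.3 and the boundedness of $y$, for each $\lambda$ and $i$ we have $u\,\partial_uy_i/y_i\to r_i\in[0,\bar r]$, where $\bar r$ does not depend on $\lambda$. Either $r_i=0$ or $y_i\to0$, so that $u\,\partial_uy_i\to0$. By (2.1),
$$1=|v^T\partial_uy|\le\|v-z\|\,\|\partial_uy\|+\lambda u\sum_i\frac{|\partial_uy_i|}{y_i}\le n\lambda\bar r+o(1),$$
which is false for small $\lambda$.

Hence, for some $\lambda$, Proposition 2.3 gives $g(u,\lambda)\sim cu^r$ with $c>0$ and $r<1$. Fix $\theta_0\in(r,1)$. There is $u_0<1$ such that $g(u,\lambda)\ge u^\theta$ for $u\le u_0$ and $\theta\ge\theta_0$. A triple with $u=|\Phi(y)-E|\in(0,u_0]$ therefore satisfies $u<\|Yz\|_\infty/\lambda$ or $\|v-z\|\ge u^\theta$. ∎

**Lemma 3.2.** *There is an integer $N$ such that, for all small $\mu$, every triple with*
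$$\|v-z\|\le1,\qquad\|Yz\|_\infty\le1,\qquad y_iz_i\ge\mu\ \text{ whenever }\ y_i<\mu^2/2$$
*satisfies $\min_iy_i\ge\mu^N$.*

*Proof.* Let $b(\mu)$ be the smaller of $1$ and the infimum of $\min_iy_i$ over those triples. Since $b$ is definable, it suffices to show that $b(\mu)>0$.

If $b(\mu)=0$, there is a definable curve of such triples with $\min_iy_i(t)\le t$. On some $(0,t_0]$, the functions $y_i$ and $\Phi\circ y$ are $C^1$ and monotone, and
$$(\Phi\circ y)'=(v-z)^Ty'+\sum_iy_iz_i\,(\log y_i)'.$$
Integrate over $[t,t_0]$ and let $t\to0$. The first term has a bounded integral, and so do the terms for which $y_i$ has a positive limit. At least one $y_i$ tends to $0$. If $t_0$ is small, each such term has integral at least $\mu\log(y_i(t_0)/y_i(t))\to+\infty$. Thus $\Phi(y(t))\to-\infty$, which is impossible because $\Phi$ is lsc and $K$ is compact. ∎

The next lemma is what makes our criterion sharp. Fix $C_1>0$. For $\mu\in(0,\frac12]$, $g>0$, $\rho>0$ and $x\in\mathbb R^n$, let $A(\mu,g,x,\rho)$ be the set of $y$ that belong to a triple with
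$$\|y-x\|\le2\rho,\quad\min_iy_i\ge\mu^N,\quad|\Phi(y)-E|\le C_1\mu,\quad\|v-z\|\le g,\quad\|Yz-\mu e\|_\infty\le\mu^{3/2}.$$

**Lemma 3.3.** *The set $F_\mu(A(\mu,g,x,\rho))+[-\mu,\mu]$ has Lebesgue measure at most $C\mu\log(2+\rho g/\mu)$, where $C$ does not depend on $(\mu,g,x,\rho)$.*

*Proof.* The sets $A$ form a definable family. Partition them into cells by Proposition 2.2(3). It suffices to bound the oscillation of $F_\mu$ on one cell.

The images of segments in the cubes form a definable family of paths, and any two points $y^0,y^1$ of a cell are joined by one of them inside the cell. By Proposition 2.2(1), that path consists of a bounded number of arcs on which $y$ and $\Phi\circ y$ are $C^1$ and each $y_i$ is monotone. Its length is thus at most $C\rho$, and the variation of each $\log y_i$ is at most $C|\log\mu|$. On each arc, (2.1) gives
$$(F_\mu\circ y)'=(v-z)^Ty'+\sum_i(y_iz_i-\mu)(\log y_i)'.$$
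If $\rho g\le R\mu$, it follows that
$$|F_\mu(y^0)-F_\mu(y^1)|\le C\big(\rho g+\mu^{3/2}|\log\mu|\big)\le C\mu(1+R).$$
Since $|\Phi(y^0)-\Phi(y^1)|\le2C_1\mu$, we obtain $|\phi(y^0)-\phi(y^1)|\le C(1+R)$.

We now improve this linear bound to a logarithmic one. Let $\Gamma(R)$ be the supremum of $\prod_i(y_i^0/y_i^1)$ over all parameters with $\rho g\le R\mu$ and all pairs in a common cell, with $\Gamma(R)=1$ if there are none. We have just shown that $\Gamma$ is finite. It is also nondecreasing and definable. By polynomial boundedness, $\Gamma(R)\le(2+R)^{N'}$ for some $N'$ and all $R>0$. Therefore $|\phi(y^0)-\phi(y^1)|\le N'\log(2+R)$, and $F_\mu$ oscillates by at most $2C_1\mu+N'\mu\log(2+R)$ on the cell. ∎

## 4. Barrier methods

### 4.1. Barrier subproblem

We number accepted steps only.

> **Algorithm 1.** Interior-point framework.
>
> 1. Choose $\{\mu_k\}\searrow0$, tolerances $\epsilon_k>0$, and $x_{0,0}>0$ in $\operatorname{dom}h$.
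> 2. For $k=0,1,\dots$, take $j_k\ge0$ descent steps on $F_{\mu_k}$ from $x_{k,0}$, producing $x_{k,1},\dots,x_{k,j_k}$. Set $x_{k+1,0}:=\bar x_k:=x_{k,j_k}$.

Our requirement on the steps involves no derivatives. Fix $\kappa\in(0,\frac12]$. Given $\mu$, $x>0$ and $\ell>0$, let
$$Q(x,\ell):=\{y:\ \|y-x\|\le\kappa\ell,\ \|b(y)\|\le\kappa\},\qquad b_i(y):=\begin{cases}(y_i-x_i)/x_i&\text{if }x_i\ge\mu^2,\\ \min(0,y_i-x_i)/x_i&\text{otherwise.}\end{cases}$$
We call $x$ *$(D,\ell)$-minimal* if $F_\mu\ge F_\mu(x)-D/\kappa$ on $Q(x,\ell)$. This property persists if $\kappa$ is decreased.

**Step Assumption 4.1.** There is $\kappa\in(0,\frac12]$ such that the following holds for all large $k$. For each step $x\to x^+$ of outer iteration $k$, with $D:=F_{\mu_k}(x)-F_{\mu_k}(x^+)$, there is $\ell>0$ such that $x$ is $(D,\ell)$-minimal and
$$\|x^+-x\|\le\ell,\qquad D\ge\kappa\ell\max(\ell,\epsilon_k).\tag{4.1}$$

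Thus each step achieves a fraction of the best decrease available nearby, and no step is taken at a slope much below $\epsilon_k$. Stopping early, for instance because of an iteration limit, is allowed. We verify the assumption for two methods.

**RIPM.** The inner iterations of [19] adapt the method of [2]. We use them with the exact model $h(x+s)$ of the regularizer. At $x$, let $g:=\nabla f(x)-\mu X^{-1}e$, $\Delta\le\Delta_{\max}$, $0<\nu\le\alpha\Delta$ and $0<\delta\le\bar\delta<1$. The Cauchy step $s_1$ minimizes $g^Ts+\frac1{2\nu}\|s\|^2+h(x+s)$ over
$$S:=\{s:\ \|s\|_\infty\le\Delta,\ \min_i(x+s)_i\ge\delta\min_ix_i\}.$$
Comparison with $s=0$ shows that $\xi:=h(x)-g^Ts_1-h(x+s_1)\ge\|s_1\|^2/(2\nu)$. No step is taken once
$$\sqrt{\xi/\nu}\le\epsilon_k.\tag{4.2}$$
The complementarity test of [19] can then be met by resetting $z=\mu X^{-1}e$. Accepted steps satisfy
$$\|x^+-x\|\le\beta\|s_1\|,\qquad D\ge\kappa_0\xi,\tag{4.3}$$
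where $\kappa_0$ is the product of the acceptance threshold and the model decrease constant. In a *run of RIPM*, we require $\kappa_0>0$ to be independent of $k$. This holds in [19] when the model Hessians have norm at most $\bar L$ and the step reduces the model as much as $s_1$ does, since that reduction is at least $\xi/(1+\alpha\Delta_{\max}\bar L)$.

**Proposition 4.2.** *A bounded run of RIPM satisfies Step Assumption 4.1. If $\epsilon_k\to0$ and $k$ is large, an iterate that satisfies (4.2) is $(\epsilon_k\ell,\ell)$-minimal for some $0<\ell\le C\epsilon_k$.*

*Proof.* Let $L_f$ be a Lipschitz constant of $\nabla f$ on a large ball. The convexity of $\phi$ and the definition of $s_1$ give
$$F_\mu(x+s)-F_\mu(x)\ge-\xi-\tfrac12(\nu^{-1}+L_f)\|s\|^2\qquad(s\in S).\tag{4.4}$$
If a step is taken, then $\xi>\nu\epsilon_k^2$, so $s_1\ne0$. Let $\ell:=\beta\|s_1\|$. We have $\xi\ge\|s_1\|^2/(2\alpha\Delta_{\max})$ and $\xi\ge\epsilon_k\|s_1\|/\sqrt2$, which yield (4.1) for small $\kappa$.

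If $\kappa\le\min(1-\bar\delta,1/(\beta\sqrt n))$ and $x+s\in Q(x,\ell)$, then $s\in S$ and $\|s\|^2\le2\nu\xi$. The right-hand side of (4.4) is then at least $-C\xi\ge-CD$, so $x$ is $(D,\ell)$-minimal for small $\kappa$.

If (4.2) holds, apply (4.4) with $\ell:=\nu\epsilon_k$, which is at most $\Delta$ for large $k$. ∎

**A primal-dual line-search method** (see, e.g., [9]). Let $h=0$ and fix $c,\delta,\eta_1\in(0,1)$. At $x$, choose $B$ and $z$ with $cI\preceq B\preceq c^{-1}I$ and $c\mu\le x_iz_i\le\mu/c$. Set
$$W:=B+X^{-1}Z,\qquad d:=-W^{-1}\nabla F_\mu(x),\qquad\lambda:=(d^TWd)^{1/2}.$$
Stop if $\lambda\le\epsilon_k$. Otherwise let $x^+=x+td$, where $t$ is the first of $1,\frac12,\frac14,\dots$ for which $x^+\ge\delta x$ and $D\ge\eta_1t\lambda^2$.

**Proposition 4.3.** *Proposition 4.2 also holds for this method, with $\lambda\le\epsilon_k$ in place of (4.2).*

*Proof.* We have $c(I+\mu X^{-2})\preceq W\preceq c^{-1}(I+\mu X^{-2})$. Hence $\lambda\le C(\|\nabla f(x)\|+\sqrt\mu)$, and $d$ is bounded. Since $(z_i/x_i)d_i=\mu/x_i-(\nabla f(x)+Bd)_i$, any component below $\mu/C$ increases. By induction, $x_i\ge\min((x_{0,0})_i,\delta\mu_k/C)$, which exceeds $\mu_k^2$ for large $k$.

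If $t\le\min(1,\sqrt\mu/\lambda)/C$ with $C$ large, then $t\|X^{-1}d\|\le\min(\frac12,1-\delta)$ and $D\ge t\lambda^2-O(t^2\lambda^2)$, so $t$ is accepted. Consequently $D\ge\eta_1t\lambda^2\ge\min(\lambda^2,\lambda\sqrt\mu)/C$.

For $x+s\in Q(x,\ell)$, let $w:=\sqrt\mu\|X^{-1}s\|\le\sqrt\mu/2$. Using $-\log(1+r)\ge-r+r^2/5$ for $|r|\le\frac12$, we find
$$F_\mu(x)-F_\mu(x+s)\le C\lambda(\ell+w)+C\ell^2-\tfrac15w^2\le C\big(\lambda\ell+\ell^2+\min(\lambda^2,\lambda\sqrt\mu)\big).$$
Both claims follow, with $\ell:=t\lambda/\sqrt c$ for a step and $\ell:=\epsilon_k$ at termination. ∎

### 4.2. Convergence of the iterates

We first attach a triple to each step. Let $c_0:=6\kappa^{-2}$.

**Lemma 4.4.** *Let $x$ be $(D,\ell)$-minimal with $D>0$. There are $y\in Q(x,\ell)$, $v\in\widehat\partial\Phi(y)$ and $z$ such that*
$$F_\mu(x)-D/\kappa\le F_\mu(y)\le F_\mu(x),\qquad\|v-z\|\le c_0D/\ell,\qquad\|Yz-\mu e\|_\infty\le c_0D,$$
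*and $y_iz_i\ge\mu$ whenever $y_i<\mu^2/2$.*

*Proof.* Let $y$ minimize $F_\mu(y)+2\kappa^{-3}D\,(\|y-x\|^2/\ell^2+\|b(y)\|^2)$ over the compact set $Q(x,\ell)$. Comparison with $x$ gives $F_\mu(y)\le F_\mu(x)$. If a constraint defining $Q$ were active, the minimum would be at least $F_\mu(x)+D/\kappa$. Thus $y$ is interior, and Fermat's rule shows that $v\in\widehat\partial\Phi(y)$ for
$$z:=\mu Y^{-1}e-4\kappa^{-3}DX^{-1}b(y),\qquad v:=z-4\kappa^{-3}D(y-x)/\ell^2.$$
The bounds follow because $y_i/x_i\le\frac32$ whenever $b_i(y)\ne0$. Finally, $y_i<\mu^2/2$ implies $x_i<\mu^2$, and hence $b_i(y)\le0$. ∎

**Theorem 4.5.** *Let Problem Assumption 2.1 and Step Assumption 4.1 hold, and let the iterates of Algorithm 1 be bounded. If (1.3) holds, then*
$$\sum_k\sum_{j<j_k}\|x_{k,j+1}-x_{k,j}\|<\infty,$$
*so that all inner and outer iterates converge to one point $x^*$. For any fixed $\gamma\in(0,1)$, it suffices that (1.3) hold with the sum restricted to the indices for which $\epsilon_k<\mu_k^\gamma$.*

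*Proof.* Let the ball $K$ contain all points within distance $1$ of the iterates. Add a constant to $\phi$ so that $\phi\ge0$ on $K$. This affects neither the assumptions nor the lemmas. The values $F_{\mu_k}(x_{k,j})$ are then nonincreasing along the whole run, and converge to some $E\in\mathbb R$. Take $\theta\in(\max(\frac34,\gamma),1)$ as in Lemma 3.1, and $\theta'\in(\theta,1)$.

Throughout, $k$ is large. For a step $x\to x^+$ of outer iteration $k$, write $\mu=\mu_k$, $\epsilon=\epsilon_k$ and
$$u:=F_\mu(x)-E,\qquad u^+:=F_\mu(x^+)-E,\qquad r:=D/\ell.$$
The quantities $u$, $D$ and $\ell$ tend to zero. By (4.1), $r\ge\kappa\max(\ell,\epsilon)$ and $D\le r^2/\kappa$.

Let $(y,v,z)$ be given by Lemma 4.4. If $c_0r\le1$, Lemma 3.2 gives $\min_iy_i\ge\mu^N$, so that $0\le\mu\phi(y)\le C\mu|\log\mu|$. Hence $\Phi(y)$ is close to $E$, and Lemma 3.1 yields
$$|\Phi(y)-E|\le C(\mu+r^{1/\theta}).\tag{4.5}$$
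Since $u\le F_\mu(y)-E+D/\kappa$, we obtain
$$u\le C\big(\mu|\log\mu|+r^{1/\theta}\big),\tag{4.6}$$
which is also true if $c_0r>1$. Call the step *steep* if $r\ge\mu^\theta$, and *flat* otherwise.

*Steep steps.* Here $\mu|\log\mu|\le C\mu^{\theta/\theta'}\le Cr^{1/\theta'}$. As $u\le1$, (4.6) gives $u^{\theta'}\le Cr$. By concavity,
$$\ell=\frac{u-u^+}{r}\le C\big(u^{1-\theta'}-(u^+)^{1-\theta'}\big).\tag{4.7}$$
These bounds telescope over the whole run.

*Flat steps in a ball.* Suppose that outer iteration $k$ has a flat step. Then $\kappa\epsilon<\mu^\theta$, and in particular $\epsilon<\mu^\gamma$. Let $\rho:=R\mu/\epsilon$, where $R\ge1$ is fixed below. Consider the flat steps of this outer iteration that start within distance $\rho$ of a given point $\hat x$. For each of them,
$$\|y-x\|\le\kappa\ell<\mu^\theta\le\kappa\mu^{1-\theta}<\rho,\qquad c_0D\le C\mu^{2\theta}\le\mu^{3/2},$$
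and (4.5) gives $|\Phi(y)-E|\le C_1\mu$ for a constant $C_1$.

Group these steps according to the integer $i\ge0$ for which $2^i\kappa\epsilon\le r<2^{i+1}\kappa\epsilon$. In group $i$, we have $y\in A(\mu,2^{i+1}c_0\kappa\epsilon,\hat x,\rho)$. The intervals $[F_\mu(x^+),F_\mu(x)]$ have disjoint interiors, and each lies within distance $D/\kappa\le\mu$ of $F_\mu(y)$. By Lemma 3.3, the decreases in group $i$ add up to at most $C\mu\log(2+2^{i+1}c_0\kappa R)$. Dividing by $2^i\kappa\epsilon$ and summing over $i$, we get
$$\sum\ell\le C_2\,\frac\mu\epsilon\,\log(2+R),$$
where $C_2$ does not depend on $R$. Fix $R$ so that $C_2\log(2+R)\le R/2$. The flat steps that start in any ball of radius $\rho$ then satisfy $\sum\ell\le\rho/2$.

*Conclusion.* Split the steps of outer iteration $k$ into consecutive blocks, closing a block as soon as its sum of $\ell$ reaches $\rho$. All steps of a block start within distance $\rho$ of its first iterate, so its flat steps contribute at most $\rho/2$. In a closed block, they therefore contribute no more than the steep steps do. At most one block is not closed, and hence
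$$\sum_{\text{flat}}\ell\le\sum_{\text{steep}}\ell+\frac{R\mu_k}{2\epsilon_k}.$$
With (4.7), the length of the run after $\bar x_k$ is at most
$$C\big(F_{\mu_k}(\bar x_k)-E\big)^{1-\theta'}+\frac R2\sum_{l>k,\ \epsilon_l<\mu_l^\gamma}\frac{\mu_l}{\epsilon_l}.\tag{4.8}$$
This proves both statements. ∎

**Corollary 4.6.** *Consider a bounded run of either method of Section 4.1 in which each $\bar x_k$ passes the stopping test. Assume (1.3) and $\epsilon_k^2/\mu_k\to0$.*

1. *If $h$ is continuous relative to its domain and the CQ holds at $x^*$, then $x^*$ satisfies (3.1).*
2. *If $\mu_{k+1}\le\sigma\mu_k$ with $\sigma<1$, and $\epsilon_k=\mu_k^\gamma$ with $\frac12<\gamma<1$, then $\|\bar x_k-x^*\|=O(\mu_k^\varsigma)$ for some $\varsigma>0$.*

*Proof.* By Propositions 4.2 and 4.3, Lemma 4.4 applies at $\bar x_k$ with $D/\ell=\epsilon_k$ and $D\le C\epsilon_k^2=o(\mu_k)$. It gives triples with $y_k\to x^*$, $v_k-z_k\to0$, $Y_kz_k\to0$, and $z_k>0$ for large $k$.

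For part 1, $h(x^*)$ is finite by lower semicontinuity, so $h(y_k)\to h(x^*)$. If $\|z_k\|\to\infty$ along a subsequence, a limit point of $z_k/\|z_k\|$ violates the CQ. Thus $\{z_k\}$ has a limit point, which satisfies (3.1).

For part 2, the derivation of (4.6) gives $F_{\mu_k}(\bar x_k)-E\le C(\mu_k|\log\mu_k|+\epsilon_k^{1/\theta})$. Insert this in (4.8). ∎

## 5. Divergence under tighter tolerances

In this section, $h=0$ and $\mu_k=\sigma^k\mu_0$ for a given $\sigma\in(0,1)$. We build two valleys that wind around each other, like the two branches of a complex square root. A reduction of $\mu$ moves the iterate from the bottom of one valley to the top of the other.

### 5.1. A polynomial

For $U\in\mathbb R$ and $\zeta\in\mathbb C\simeq\mathbb R^2$, let
$$q(U):=U+\mathrm i(1-U^2),\qquad H(U,\zeta):=|\zeta^2-q(U)^2|^2+\tfrac1{16}(U+1)^2,\qquad J(U,\zeta):=\operatorname{Re}\big(\zeta\,\overline{q(U)}\big).$$
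Then $q(\pm1)=\pm1$ and $|q|^2=1-U^2+U^4\ge\frac34$. If $J=0$, then $\zeta$ is a purely imaginary multiple of $q$, and $H\ge|q|^4\ge\frac9{16}$. Thus $J\ne0$ on $\{H\le\frac12\}$.

A critical point of $H$ in that set has $\zeta\ne0$, hence $\zeta^2=q^2$, and hence $(U,\zeta)=(-1,\pm1)$. Note the change of sign in
$$H(-1,\pm1)=0,\quad J(-1,\pm1)=\mp1,\qquad H(1,\pm1)=\tfrac14,\quad J(1,\pm1)=\pm1.\tag{5.1}$$

Choose an integer $m\ge8$ with $\Lambda:=\sigma^{-1/m}\le\frac32$. For $\sigma=1/10$, one may take $m=8$. Let $L:=(\Lambda+1)/(\Lambda-1)\ge5$, so that $\Lambda(L-1)=L+1$. With $\eta>0$ to be chosen, define on $\mathbb R^6$
$$P(x):=\tau^m\left[1+\eta H\Big(\frac{(x_2-1)^2}{\tau}-L,\ \frac{w}{x_5}\Big)\right],\qquad\tau:=x_1\cdots x_6,\quad w:=(x_3-1)+\mathrm i(x_4-1).$$
This is a polynomial, because $H$ has degree $8$ and $x_5$ divides $\tau$. It is nonnegative on the orthant.

For $f=P$, set $\varrho:=(\mu/m)^{1/m}$ and
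$$\pi_\mu(x)=(T,V,\zeta):=\Big(\frac\tau\varrho,\ \frac{x_2-1}{\sqrt\varrho},\ \frac w{x_5}\Big),\qquad G(T,V,\zeta):=\frac{T^m}m\Big[1+\eta H\Big(\frac{V^2}T-L,\zeta\Big)\Big]-\log T.$$
Then
$$F_\mu=\mu\,G\circ\pi_\mu-\mu\log\varrho,\qquad\pi_{\sigma\mu}=\mathcal R\circ\pi_\mu,\qquad\mathcal R(T,V,\zeta):=(\Lambda T,\sqrt\Lambda\,V,\zeta).\tag{5.2}$$
We work in the region $T>0$, $V>0$, and regard $H$ and $J$ as functions of $p=(T,V,\zeta)$ through $U=V^2/T-L$. Minimizing over $T$ for a fixed value of $H$ shows that
$$G\ge\big(1+\log(1+\eta H)\big)/m.\tag{5.3}$$
Hence $p_\pm:=(1,\sqrt{L-1},\pm1)$ are global minimizers of $G$. In the coordinates $(T,U,\zeta)$, one sees that they are nondegenerate. We now fix three constants in turn.

*Choice of $\iota$.* For $\iota\in(0,\frac1{10}]$, let $\mathcal N_\pm$ be the closed ball of radius $\iota$ about $p_\pm$, and let
$$\mathcal K_\pm:=\{p:\ \tfrac12\le T\le2,\ \|(V,\zeta)-(\sqrt{L+1},\pm1)\|\le3\iota\}.$$
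By (5.1), we can take $\iota$ so small that $H\le\frac13$ and $\pm J>0$ at the points of $\mathcal K_\pm$ with $|T-1|\le\iota$. We also require $\Lambda(1-\iota)>1+\iota$.

*Choice of $\eta$.* Let $\mathcal T:=\{p:\ G(p)\le(1+\log(1+\eta/2))/m\}$. By (5.3), $H\le\frac12$ on $\mathcal T$. In particular $V^2/T=U+L\ge1$ there, and $\mathcal T$ is compact. It is the union of the disjoint compact sets $\mathcal T_\pm:=\mathcal T\cap\{\pm J>0\}$. The only critical point of $G$ in $\mathcal T_\pm$ is $p_\mp$.

On $\mathcal K_\pm$, $G$ differs from $G_0(T):=T^m/m-\log T$ by $O(\eta)$ in the $C^1$ norm. Moreover, $G_0'(T)\ge7(T-1)$ for $T\ge1$. At the points of $\mathcal K_\pm$ with $|T-1|\le\eta^{2/3}$, we have $G\le1/m+O(\eta^{4/3})+(1+o(1))\eta/(3m)$. We can thus fix $\eta$ with $\eta^{2/3}\le\iota$ such that $G<G_0(2)$ on $\mathcal R\mathcal N_\pm$ and, for $p\in\mathcal K_\pm$,
$$T\ge1+\eta^{2/3}\ \Rightarrow\ \partial_TG(p)\ge\eta^{2/3},\qquad|T-1|\le\eta^{2/3}\ \Rightarrow\ p\in\mathcal T_\pm.\tag{5.4}$$

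*Choice of $\omega$.* Let $\mathcal C:=\mathcal K_+\cup\mathcal K_-\cup\mathcal T$. By compactness, there is $\omega\in(0,\eta^{2/3})$ such that $\omega|\zeta|\le\frac12$ on $\mathcal C$, and such that every $p\in\mathcal T_\pm$ with $\|\nabla G(p)\|\le\omega$ lies in $\mathcal N_\mp$.

**Lemma 5.1.** *There is $\chi>0$ with the following property. Let a finite sequence start in $\mathcal R\mathcal N_\pm$, and let each of its steps $p\to p^+$ with $p\in\mathcal C$ satisfy*
$$\|p^+-p\|\le\chi,\qquad|\partial_TG(p)|\,\|(V^+-V,\zeta^+-\zeta)\|\le\chi\big(G(p)-G(p^+)\big).\tag{5.5}$$
*Then the sequence stays in $\mathcal C$, and each of its points with $\|\nabla G\|\le\omega$ lies in $\mathcal N_\mp$.*

*Proof.* Take $\chi$ smaller than $\eta^{2/3}$, than $\iota\eta^{2/3}/G_0(2)$, than the distance between $\mathcal T_+$ and $\mathcal T_-$, and than the minima of $T$ and $V$ on $\mathcal C$. By (5.5), $G$ does not increase at a step from $\mathcal C$.

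Initially, $1+\eta^{2/3}<T<2$, and $(V,\zeta)$ is within $2\iota$ of $(\sqrt{L+1},\pm1)$. Suppose that all points so far lie in $\mathcal K_\pm$ and have $T>1+\eta^{2/3}$. By (5.4), none of them has $\|\nabla G\|\le\omega$. The next point has $T>1$, and it has $T<2$ because $G_0\le G<G_0(2)$. By (5.4) and (5.5), the total motion of $(V,\zeta)$ up to that point is at most $\chi\eta^{-2/3}G_0(2)\le\iota$. The next point therefore lies in $\mathcal K_\pm$ as well.

By (5.4), the first point with $T\le1+\eta^{2/3}$, if there is one, lies in $\mathcal T_\pm$. All later points remain in $\mathcal T_\pm$, because $G$ does not increase and the steps are too short to reach $\mathcal T_\mp$. The choice of $\omega$ completes the proof. ∎

To return to the original variables, call $x>0$ *$\mu$-regular* if
$$\pi_\mu(x)\in\mathcal C,\qquad\varrho^{1/4}\le x_5\le\omega,\qquad1\le x_6\le2.$$
For such $x$, write $a:=x_5$, $\Omega:=\operatorname{diag}(x_1,\sqrt\varrho,a,a)$ and $\tilde g:=\mu\,\Omega^{-1}\nabla G(\pi_\mu(x))$. Given $M\ge1$ and $\gamma>0$, we consider the stopping test
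$$\|\nabla f(x)-z\|\le M\mu\quad\text{and}\quad\|Xz-\mu e\|\le\mu^{1+\gamma}\quad\text{for some }z.\tag{5.6}$$
It is passed whenever $\|\nabla F_\mu(x)\|\le M\mu$.

**Lemma 5.2.** *For small $\mu$, every $\mu$-regular $x$ has the following properties.*

1. *$\varrho/C\le x_1\le C\varrho^{3/4}\le a$, and $x_2,x_3,x_4\in[\frac12,\frac32]$.*
2. *$\|\tilde g\|/C\le\|\nabla F_\mu(x)\|\le C\|\tilde g\|$ and $\|\tilde g\|\le C\varrho^7$. Within distance $\varrho^2$ of $x$, $\|\nabla\pi_\mu\|\le C/\varrho$ and $\|\nabla^2F_\mu\|\le C\varrho^6$.*
3. *If the first four components satisfy (5.6) and $aM\le\omega/2$, then $\|\nabla G(\pi_\mu(x))\|\le\omega$.*

*Proof.* Part 1 follows from $x_2=1+\sqrt\varrho\,V$, $w=a\zeta$ and $x_1=\varrho T/(x_2\cdots x_6)$. With $G_T:=T\,\partial_TG$, the chain rule gives
$$\frac{\partial_1F_\mu}\mu=\frac{G_T}{x_1},\qquad\frac{\partial_2F_\mu}\mu=\frac{G_T}{x_2}+\frac{\partial_VG}{\sqrt\varrho},\qquad\frac{(\partial_3F_\mu,\partial_4F_\mu)}\mu=\Big(\frac{G_T}{x_3},\frac{G_T}{x_4}\Big)+\frac{\nabla_\zeta G}a,\tag{5.7}$$
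as well as $\partial_5F_\mu/\mu=(G_T-\zeta\cdot\nabla_\zeta G)/a$ and $\partial_6F_\mu/\mu=G_T/x_6$. Since $\mu\le m\varrho^8$, these formulas give the gradient bounds in part 2. The other two bounds hold because the first and second derivatives of $\pi_\mu$ are $O(1/\varrho)$.

Under (5.6), $|x_1\partial_1F_\mu|\le\mu(x_1M+\mu^\gamma)$ and $\|(\partial_2F_\mu,\partial_3F_\mu,\partial_4F_\mu)\|\le\mu(M+2\mu^\gamma)$. By (5.7),
$$\|\nabla G\|\le aM+C(\sqrt\varrho\,M+\mu^\gamma).$$
Part 3 follows because $M\le1/a\le\varrho^{-1/4}$. ∎

By parts 1 and 2, $-\nu\nabla F_\mu(x)\in S$ at $\mu$-regular points when $\mu$ is small. There, RIPM has
$$s_1=-\nu\nabla F_\mu(x),\qquad\xi=\nu\|\nabla F_\mu(x)\|^2.\tag{5.8}$$

### 5.2. Tolerances of order $\mu_k$

Given $M\ge1$, let $a:=\omega/(2M)$ and
$$f(x_1,\dots,x_4):=P(x_1,\dots,x_4,a,1).\tag{5.9}$$
We identify $x\in\mathbb R^4$ with $(x,a,1)$. Gradients now have four components, and (5.8) still holds. The points $x^\pm(\mu):=\pi_\mu^{-1}(p_\pm)$ are nondegenerate global minimizers of $F_\mu$. They form two central paths, which converge to the global solutions $(0,1,1\pm a,1)$ of (1.1).

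Call a step *gradient-related* with constant $\kappa_1>0$ if
$$F_\mu(x)-F_\mu(x^+)\ge\kappa_1\|\nabla F_\mu(x)\|\,\|x^+-x\|,\qquad\kappa_1\|x^+-x\|\le\|\nabla F_\mu(x)\|.\tag{5.10}$$
Both methods of Section 4.1 take such steps at $\mu$-regular points for small $\mu$. For RIPM, this follows from (4.3) and (5.8). For the line-search method, it holds because $\mu X^{-2}\preceq I$, so that $cI\preceq W\preceq2c^{-1}I$. For the same reasons, their stopping tests with $\epsilon_k=O(\mu_k)$ imply (5.6) for a suitable $M$.

**Theorem 5.3.** *Let $f$ be the polynomial (5.9). For all $\kappa_1,\gamma>0$, there is $\bar\mu>0$ with the following property. Consider any run of Algorithm 1 such that*

- *$\mu_0\le\bar\mu$ and $\pi_{\mu_0}(x_{0,0})\in\mathcal R\mathcal N_+$, which holds in a neighborhood of $x^+(\mu_0/\sigma)$;*
- *the steps taken from $\mu_k$-regular points satisfy (5.10);*
- *each $\bar x_k$ passes (5.6) with $\mu=\mu_k$.*

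*Then the iterates are bounded and*
$$(-1)^{k+1}\big((\bar x_k)_3-1\big)\ge0.9\,a\qquad\text{for all }k.$$

*Proof.* Consider a step from a $\mu$-regular point, and let $p=\pi_\mu(x)$ and $p^+=\pi_\mu(x^+)$. By Lemma 5.2 and (5.10), $\|x^+-x\|\le C\varrho^7$, so that $\|p^+-p\|\le C\varrho^6$. We also have $\|x^+-x\|\ge\sqrt\varrho\,\|(V^+-V,\zeta^+-\zeta)\|$, and (5.7) gives $\|\nabla F_\mu(x)\|\ge\mu\varrho^{-3/4}|\partial_TG|/C$. Therefore
$$|\partial_TG(p)|\,\|(V^+-V,\zeta^+-\zeta)\|\le C\varrho^{1/4}\big(G(p)-G(p^+)\big).$$
Thus (5.5) holds if $\bar\mu$ is small enough.

By Lemmas 5.1 and 5.2(3), an outer iteration that starts in $\mathcal R\mathcal N_\pm$ visits only $\mu_k$-regular points and ends in $\mathcal N_\mp$. By (5.2), the next one starts in $\mathcal R\mathcal N_\mp$. The result follows by induction, since $x_3-1=a\operatorname{Re}\zeta$ and $\iota\le\frac1{10}$. ∎

The polynomial does not depend on $\kappa_1$. The theorem allows the inner iterations to continue after (5.6) is met, so no tighter test can restore convergence. It applies in particular to RIPM with both stopping tests and the tolerances $O(\mu_k^{1+\gamma})$ of [19]. Since the iterates are bounded, $f$ may be modified outside a ball so that its gradient is globally Lipschitz, as is assumed there.

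### 5.3. Necessity of the summability condition

When $\epsilon_k/\mu_k$ is unbounded, we let the amplitude $x_5$ of the oscillation shrink like $\mu_k/\epsilon_k$, and use the oscillation to carry $x_6$ back and forth.

**Theorem 5.4.** *Let $M_k:=\max(1,\epsilon_k/\mu_k)$. Suppose that $M_{k+1}/M_k\to1$ and $\sum_k\mu_k/\epsilon_k=\infty$. For all parameters $\alpha,\beta,\Delta_{\max},\bar\delta$ and all large $k_0$, there is a bounded run of RIPM on $f=P$, started at outer iteration $k_0$, whose outer iterates do not converge. Each of its outer iterations ends at the first iterate that satisfies (4.2).*

*Proof.* Let $a_k:=\omega/(4M_k)$, so that $\sum_ka_k=\infty$. We have $\log M_k=o(k)$, whereas $\varrho_k:=(\mu_k/m)^{1/m}$ decays geometrically. For large $k_0$ and $k\ge k_0$, it follows that
$$\tfrac23\le a_{k-1}/a_k\le\tfrac32,\qquad a_k\ge2\varrho_k^{1/4}.$$
Start at a point with $\pi_{\mu_{k_0}}(x)=\mathcal Rp_+$, $x_5=a_{k_0-1}$ and $x_6=1$. Give $x_6$ the target $2$. Switch the target between $1$ and $2$ at the end of each outer iteration in which it has been reached. Use $\Delta=\Delta_{\max}$ and $\nu=\alpha\Delta_{\max}$.

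*The steps.* Let $x$ be a $\mu$-regular iterate of outer iteration $k$ that fails (4.2), and let $p=\pi_\mu(x)$. With a small constant $c>0$, set
$$p^+:=p-c\,\Omega^{-1}\tilde g.$$
Move $x_5$ toward $a_k$ and $x_6$ toward its target, each by $a|\zeta^+-\zeta|$, or by less if its destination is reached. Let $x^+$ be the unique point with these two components and $\pi_\mu(x^+)=p^+$.

The components $x_2,\dots,x_6$ change by at most $Cc\|\tilde g\|$. The formula $x_1=\varrho T/(x_2\cdots x_6)$ and the inequality $x_1\le a$ show that $\log x_1$ changes by at most $Cc\|\tilde g\|/x_1$, which tends to zero with $\mu$. Hence $\|x^+-x\|\le Cc\|\tilde g\|$. By Lemma 5.2(2) and (5.8), we may fix $c$ so that $\|x^+-x\|\le\|s_1\|$.

Since $\|p^+-p\|\le C\|\tilde g\|/\varrho$, Taylor's formula gives
$$D=\mu\big(G(p)-G(p^+)\big)=c\|\tilde g\|^2\big(1+O(\mu/\varrho^2)\big)\ge\tfrac12c\|\tilde g\|^2.$$
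Thus (4.3) holds with a constant $\kappa_0>0$. With a zero model Hessian, the predicted decrease is $D(1+o(1))$ by Lemma 5.2(2). RIPM therefore accepts the step and keeps $\Delta=\Delta_{\max}$. Finally, $\|p^+-p\|\le C\varrho^6$ and
$$|\partial_TG|\,\|(V^+-V,\zeta^+-\zeta)\|\le\frac{x_1\|\tilde g\|}\mu\cdot\frac{c\|\tilde g\|}{\sqrt\varrho}\le C\varrho^{1/4}\big(G(p)-G(p^+)\big),$$
so (5.5) holds.

*The outer iterations.* Suppose that outer iteration $k$ starts in $\mathcal R\mathcal N_\pm$ with $x_5=a_{k-1}$. Then $x_5$ stays in $[\frac23a_k,\frac32a_k]$, and Lemma 5.1 shows that all its iterates are $\mu_k$-regular. It terminates, because each step decreases $F_{\mu_k}$ by at least $\kappa_0\nu\epsilon_k^2$. At termination, $\|\nabla F_{\mu_k}\|\le M_k\mu_k$ and $x_5M_k\le\omega/2$. By Lemmas 5.1 and 5.2(3), it ends in $\mathcal N_\mp$.

Consequently, $\zeta$ has traveled a distance of at least $1.8$, and the sum of $a|\zeta^+-\zeta|$ over the steps is at least $a_k$. So $x_5$ has reached $a_k$, which closes the induction. Moreover, $x_6$ has reached its target or has advanced toward it by at least $a_k$. Since $\sum_ka_k=\infty$, the component $(\bar x_k)_6$ takes each of the values $1$ and $2$ infinitely often. ∎

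**Corollary 5.5.** *Let $\mu_k=\sigma^k\mu_0$, and suppose that $\epsilon_{k+1}/\epsilon_k$ has a limit. Allowing runs to start at any outer iteration, the following are equivalent.*

1. *$\sum_k\mu_k/\epsilon_k<\infty$.*
2. *Every bounded run of RIPM on a problem that satisfies Problem Assumption 2.1 has finite length.*
3. *The outer iterates of every bounded run of RIPM converge when $f$ is a polynomial and $h=0$.*

*Proof.* Proposition 4.2 and Theorem 4.5 show that 1 implies 2, and 2 clearly implies 3. If 1 fails, the ratio test gives $\lim\epsilon_{k+1}/\epsilon_k\le\sigma$. Then $M_{k+1}/M_k\to1$, and 3 fails by Theorem 5.4. ∎

## 6. Discussion and future work

The inner tolerance plays two roles. It must be small for the limit points to be stationary, and it must be large relative to $\mu_k$ to guarantee that there is only one limit point. The choice $\epsilon_k=\mu_k^\gamma$ with $\frac12<\gamma<1$ meets both requirements for geometric $\mu_k$. Theorem 4.5 asks only that $h$ be lsc and definable, so $h$ may be discontinuous and may include the indicator of nonlinear constraints.

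The examples of Section 5 are worst-case constructions. They have nonisolated solutions and require a small $\mu_0$, and we do not claim that the oscillation is common in computations.

Three questions remain open. First, Theorem 5.4 uses the freedom that RIPM leaves in the choice of steps, and a weaker condition than (1.3) may suffice for the convergence of pure Cauchy steps when $\epsilon_k/\mu_k\to\infty$. Second, Newton's method with exact, nearly singular Hessians need not be gradient-related, so it is not covered by Theorem 5.3. Third, Section 3 relies on polynomial boundedness, and we do not know the threshold for structures that contain the exponential function.
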